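# The L1-PCA Criterion Determines the Independent Components

Claude

*Autonomous unpublished manuscript*

**Abstract**—L1-norm principal component analysis (L1-PCA) optimizes the mean absolute value of a projection of the data. Under the independent component analysis (ICA) model, the separating directions are stationary points of this criterion, but they need not be its global maxima or minima. The present work proves that the criterion, as a function of the direction, nevertheless determines the model. For any mixture of $N\ge7$ independent, zero-mean, non-Gaussian sources, it determines the mixing matrix up to permutation and scale, and the distribution of the data up to a sign. No whitening, finite variance, density or symmetry is assumed. The statement is false for $N=2$ and $N=3$. For $N\ge9$, the L$p$-norm criterion has the same property exactly when $p\ge 1$ is not an even integer. The proof analyzes the invariant hyperplanes of the L1-PCA iteration instead of its fixed points, and establishes a Darmois–Skitovich theorem for observations of unknown sign.

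**Index Terms**—Independent component analysis, principal component analysis, L1-norm, identifiability, Darmois–Skitovich theorem, zonoids

## 1 Introduction

Projection methods summarize each one-dimensional view of a dataset by a number. Classical *principal component analysis (PCA)* uses the variance, and many algorithms for *independent component analysis (ICA)* use the kurtosis [4]. L1-PCA uses the mean absolute value, which is less sensitive to outliers and exists for heavier tails [11], [15]. Each summary discards information. The variance cannot detect a rotation of standardized sources, and neither can the kurtosis when their fourth-order cumulants vanish.

Martín-Clemente and Zarzoso [16] linked L1-PCA to ICA. They showed that, after whitening, the independent components are stationary points of the L1-norm criterion, and they found when these points are local maxima or minima. Their aim was to perform ICA with this criterion alone. A local analysis cannot decide whether that is possible in general, because two different ICA models might have the same criterion in every direction.

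The present contribution proves that this never happens with seven or more zero-mean non-Gaussian sources (Theorem 4). The classical identifiability theorem of ICA needs the whole distribution of every projection. We show that its first absolute moment is enough. The result is exact and holds for all integrable source distributions, although it fails for two or three sources. It concerns identifiability and consistency, and we do not claim an efficient algorithm.

Section 2 states the problem and reviews earlier work. Section 3 contains the results. Section 4 gives examples showing the role of the assumptions, and Section 5 concludes. The longer proofs are in the Appendices.

Vectors and matrices are in boldface, $(\cdot)^\dagger$ is the transpose, $\mathbf e_k$ is the $k$th canonical basis vector, and $\mathrm i$ is the imaginary unit. Symbol $\overset{d}{=}$ denotes equality in distribution, and $\varepsilon$ is a uniform random sign independent of everything else. We write $\langle x\rangle^\zeta=|x|^\zeta\,\mathrm{sign}(x)$, and both $|x|^\zeta$ and $\langle x\rangle^\zeta$ are taken to vanish at $x=0$. The *support* of a vector is the set of indices of its nonzero entries. The *blocks* of an invertible matrix are the connected components of the graph that joins row $k$ to column $j$ when entry $(k,j)$ is nonzero. Blocks are square, and the matrix is *monomial* if they all have size one.

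## 2 Problem Formulation and Assumptions

### 2.1 L1-PCA

Let $p\ge1$ and $q=p-1$. For a random vector $\mathbf z\in\mathbb R^N$, define

$$H(\mathbf w)=\mathrm E\{|\mathbf w^\dagger\mathbf z|^p\},\qquad \mathbf K(\mathbf w)=\mathrm E\{\mathbf z\,\langle\mathbf w^\dagger\mathbf z\rangle^{q}\}.\tag{1}$$

We call $H$ the *criterion* of $\mathbf z$. L1-PCA is the case $p=1$, and other exponents were considered in [12]. Up to normalization, $\mathbf w\mapsto\mathbf K(\mathbf w)$ is the population form of Kwak's iteration [11]. The criterion determines $\mathbf K$, even where it is not differentiable, because

$$p\,\mathbf v^\dagger\mathbf K(\mathbf w)=\lim_{h\to0}\frac{H(\mathbf w+h\mathbf v)-H(\mathbf w-h\mathbf v)}{2h}.$$

We will use the following classical uniqueness result; see, e.g., [9], [18]. Its proof is recalled in Appendix A.

**Lemma 1.** *Let $p$ not be an even integer, and let $\mu$ be a finite signed measure on the unit sphere. If $\int|\mathbf w^\dagger\boldsymbol\theta|^p\,\mathrm d\mu(\boldsymbol\theta)=0$ for all $\mathbf w$, the even part of $\mu$ vanishes. If $\int\langle\mathbf w^\dagger\boldsymbol\theta\rangle^q\,\mathrm d\mu(\boldsymbol\theta)=0$ for all $\mathbf w$, its odd part vanishes.*

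### 2.2 ICA

An ICA model is a representation $\mathbf z=\mathbf A\mathbf s$, where $\mathbf A$ is an invertible $(N\times N)$ matrix. Unless stated otherwise, we assume:

- A1) The sources $s_k$ are independent and nonconstant, with zero mean and $\mathrm E\{|s_k|^p\}<\infty$.
- A2) Either $p=1$ and $N\ge7$, or $p>1$ is not an even integer and $N\ge9$.

The data are not whitened. A source is *symmetric* if $s_k\overset{d}{=}-s_k$. It is called *gamma* if it is a nonzero multiple of a centered gamma variable. Its characteristic function is denoted $\phi_k$.

ICA rests on the following consequence of the Darmois–Skitovich theorem [4], [5], [8].

**Theorem 1.** *If two ICA models satisfy $\mathbf A\mathbf s\overset{d}{=}\mathbf A'\mathbf s'$ and at most one entry of $\mathbf s$ is Gaussian, then $\mathbf A^{-1}\mathbf A'$ is monomial.*

### 2.3 Gaps in the Theory of the Absolute Value Criterion

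Theorem 1 does not apply when only $H$ is known. Recent contrasts that are valid for all non-Gaussian sources of finite variance, such as the Wasserstein contrast of [13] (see also [7]), likewise use the full distribution of the projections.

For $p=1$, $H$ is the support function of a convex set, called the zonoid or centroid body of $\mathbf z$. Anderson *et al.* [1] use this body to orthogonalize heavy-tailed mixtures, and then find the remaining rotation from other statistics. In general, very different distributions share a zonoid [17]. The distribution is determined if a known coordinate is constant [6] or, for symmetric vectors, takes only the values $\pm1$ [17]. In blind separation no such reference coordinate is available.

The closest result known to us is Braverman's characterization of the Gaussian law [2], [3, Chapter 4]. It states that three or more independent, identically distributed variables are Gaussian if their criterion is rotation invariant for some exponent that is not an even integer. This identifies one particular model from its criterion. Our aim is to identify every non-Gaussian model.

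The global extrema of $H$ cannot do this. Take $p=1$ and standardized sources equal to $\pm1/\sqrt{0.6}$ with probability $0.3$ each, and to zero otherwise. For $w_1\ge w_2\ge0$,

$$H(w_1\mathbf e_1+w_2\mathbf e_2)=\sqrt{0.6}\,(w_1+0.4\,w_2).$$

On the unit sphere, this is larger in the direction $(1,0.4)$ than at $\mathbf e_1$, and smaller in the direction $(1,1)$. Thus, for every $N\ge2$, neither global maximization nor global minimization extracts a source.

## 3 ICA via the L1-Norm Criterion

We first show that independent groups of coordinates can serve as references for one another (Section 3.1). To find groups common to two competing models, we study the invariant hyperplanes of $\mathbf K$ (Section 3.2). The sign ambiguity is treated in Section 3.3. The main theorem and its consequences follow in Sections 3.4 and 3.5.

### 3.1 Independent Groups as References

The next lemma adapts an idea of Kotlarski [10].

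**Lemma 2.** *Let two random vectors with the same criterion be partitioned in the same way into subvectors $\mathbf x_l$ and $\mathbf x'_l$. Assume that, in each vector, the subvectors are independent and none vanishes almost surely. Then $\varepsilon\mathbf x_1\overset{d}{=}\varepsilon\mathbf x'_1$ if there are three subvectors, or if there are two and $\mathbf x_2\overset{d}{=}\mathbf x'_2$.*

Proof is in Appendix A.

### 3.2 Invariant Hyperplane Analysis

Call $(\mathbf a,\mathbf b)$ an *invariant pair* if $\mathbf a^\dagger\mathbf b=1$ and

$$\mathbf a^\dagger\mathbf K(\mathbf w)=0\quad\text{whenever}\quad\mathbf b^\dagger\mathbf w=0.\tag{2}$$

A row of $\mathbf A^{-1}$ and the corresponding column of $\mathbf A$ form such a pair. Indeed, $\mathbf a^\dagger\mathbf z$ is then a zero-mean source independent of $\mathbf w^\dagger\mathbf z$. For whitened data, this says that Kwak's iteration stays orthogonal to a source if it starts so, which contains the stationarity result of [16]. The following theorem is a partial converse, stated in source coordinates.

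**Theorem 2.** *Let $\mathbf z=\mathbf s$ satisfy A1–A2, with at most two Gaussian sources. The two vectors of any invariant pair have the same support $S$, and one of the following holds:*

- *C1) $|S|\le2$.*
- *C2) $|S|\in\{3,4\}$, and $S$ contains all the asymmetric sources.*
- *C3) $|S|=5$, and $S$ is the set of asymmetric sources.*
- *C4) $|S|=N$, $p=1$, and all sources are gamma.*

*Up to scale, at most one vector $\mathbf b$ falls under C3 or C4.*

Proof is in Appendix B. The theorem is a scale-free relative of the Kagan–Linnik–Rao characterization of the Gaussian law by constant regression [8]. Their hypothesis involves conditioning on a vector of residuals. Condition (2) only involves odd homogeneous functions of that vector.

Equality of supports has simple combinatorial consequences.

**Lemma 3.** *Let $\mathbf b_j$ be the columns of an invertible matrix $\mathbf B$ and $\mathbf a_j^\dagger$ the rows of $\mathbf B^{-1}$. Suppose that $\mathbf a_j$ and $\mathbf b_j$ have the same support for every $j$. Then the supports of two different columns of $\mathbf B$, or of two different rows, never share exactly one index. A row or column with a single nonzero entry forms a block of size one. Two columns with the same two-element support form a block of size two.*

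*Proof.* An off-diagonal entry of $\mathbf B^{-1}\mathbf B$ or $\mathbf B\mathbf B^{-1}$ cannot be a sum with exactly one nonzero term. This gives the first claim, which implies the second. For the third, every other $\mathbf a_j$ is orthogonal to the two columns, so it vanishes on their support. ∎

### 3.3 Identifiability up to an Unknown Sign

The criterion cannot distinguish $\mathbf z$ from $\varepsilon\mathbf z$. Multiplication by $\varepsilon$ destroys the independence of asymmetric sources, so we need a replacement for Theorem 1.

**Theorem 3.** *Let $\mathbf s,\mathbf s'\in\mathbb R^n$, $n\ge2$, satisfy A1 with $p=1$. Let $\mathbf B$ be invertible with a single block. If $\varepsilon\mathbf s\overset{d}{=}\varepsilon\mathbf B\mathbf s'$, then $\varepsilon\mathbf s$ is Gaussian, and at least $n-1$ entries of $\mathbf s$ are Gaussian.*

Proof is in Appendices C and D. For $n=2$, the moment equations have a non-Gaussian formal solution built from elliptic functions. It has to be excluded by positivity.

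### 3.4 Identifiability From the Criterion

We can now prove the main result.

**Theorem 4.** *Let $\mathbf z=\mathbf A\mathbf s$ and $\mathbf z'=\mathbf A'\mathbf s'$ satisfy A1–A2, and suppose that no entry of $\mathbf s$ is Gaussian. If*

$$\mathrm E\{|\mathbf w^\dagger\mathbf z|^p\}=\mathrm E\{|\mathbf w^\dagger\mathbf z'|^p\}\quad\text{for all }\mathbf w,$$

*then $\mathbf A^{-1}\mathbf A'$ is monomial and $\varepsilon\mathbf z\overset{d}{=}\varepsilon\mathbf z'$.*

*Proof.* Put $\mathbf B=\mathbf A^{-1}\mathbf A'$, so that $\mathbf s$ and $\mathbf B\mathbf s'$ have the same criterion. In the notation of Lemma 3, each $(\mathbf a_j,\mathbf b_j)$ is an invariant pair of $\mathbf B\mathbf s'$, and hence of $\mathbf s$. Theorem 2 and Lemma 3 therefore apply.

For the first assertion, it suffices to show that $\mathbf B$ has at least three blocks. Lemma 2 can then be applied to any block together with two others. By Theorem 3, a block of size two or more would contain a Gaussian entry of $\mathbf s$.

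*Case 1: $\mathbf s$ has at least five asymmetric entries.* Case C2 cannot occur, so at most one column of $\mathbf B$ has more than two nonzero entries. In a block of size $n\ge3$, all other columns would have pairwise disjoint two-element supports, by Lemma 3. This gives $n\le1+n/2$, which is impossible. All blocks thus have size at most two, and there are at least four of them.

*Case 2: $\mathbf s$ has at most four asymmetric entries.* Now every column has at most four nonzero entries, and at least three sources are symmetric. We may assume that the entries of $\mathbf s'$ are not all gamma, since otherwise Case 1 applies with the models exchanged. We show in three steps that each symmetric source forms a block by itself.

*Step 1: Reflections.* Let $\mathbf x$ be any source vector satisfying A1–A2 whose entries are not all gamma and include at most one Gaussian. Suppose that $\mathbf M\mathbf x$ has the same criterion as $\mathbf x$, where $\mathbf M=\mathbf I-2\mathbf b\mathbf a^\dagger$ and $\mathbf a^\dagger\mathbf b=1$. Then $\mathbf K(\mathbf w)=\mathbf M\mathbf K(\mathbf M^\dagger\mathbf w)$, which implies (2).

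By Theorem 2, $\mathbf a$ and $\mathbf b$ have a common support $S$ that omits some index. Using that coordinate as the reference in Lemma 2, we get $\varepsilon\mathbf x_S\overset{d}{=}\varepsilon\mathbf M_S\mathbf x_S$, where the subscript denotes restriction to $S$. If $|S|\ge3$, then $\mathbf M_S$ has a single block, because all its off-diagonal entries are nonzero. Theorem 3 would then give two Gaussian entries. Hence $|S|\le2$. If $\mathbf x$ has no Gaussian entry, Theorem 3 also shows that $\mathbf M$ is monomial.

*Step 2: Rows of symmetric sources.* By Step 1, all reflections that preserve the criterion of $\mathbf s$ are monomial. There are finitely many of them, since the values $H(\mathbf e_k)$ fix the moduli of their entries. Two Gaussian entries of $\mathbf s'$ would yield infinitely many. So $\mathbf s'$ has at most one, and Step 1 applies to $\mathbf s'$ as well.

Let $J_k$ be the support of row $k$ of $\mathbf B$. If $s_k$ is symmetric, changing its sign preserves the criterion. In the coordinates of $\mathbf s'$, this is the reflection $\mathbf I-2(\mathbf B^{-1}\mathbf e_k)(\mathbf e_k^\dagger\mathbf B)$. Hence $|J_k|\le2$. By Lemma 3, the sets $J_k$ of symmetric sources are pairwise equal or disjoint. No three of them are equal, because $\mathbf B$ is invertible.

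Moreover, $\mathbf e_k=\sum_{j\in J_k}B_{kj}\mathbf a_j$. The vectors $\mathbf a_j$, $j\in J_k$, are therefore proportional outside coordinate $k$. They have a common support $S_k\ni k$, with $|S_k|\le4$.

*Step 3: Each such row has one nonzero entry.* Suppose that $s_k$ is symmetric and $J_k=\{j,j'\}$. We first find $l,l'\notin S_k$ with $J_l\cap J_{l'}=\emptyset$.

- If $|S_k|\ge3$, there are at least three indices outside $S_k$, and their sources are symmetric by C2. Two of them have disjoint sets $J_l$, by Step 2.
- If $|S_k|\le2$, choose a symmetric source $l\notin S_k$, and then any $l'\notin S_k\cup S_l$. This is possible because $2+4<N$.

The span of $\mathbf a_j$ and $\mathbf a_{j'}$ has a basis $\mathbf e_k,\mathbf v$, with $\mathbf v$ supported in $S_k\setminus\{k\}$. The three groups $(x_k,\mathbf v^\dagger\mathbf x)$, $x_l$ and $x_{l'}$ are independent both for $\mathbf x=\mathbf s$ and for $\mathbf x=\mathbf B\mathbf s'$. Lemma 2 gives

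$$\varepsilon\,(s_k,\mathbf v^\dagger\mathbf s)^\dagger\overset{d}{=}\varepsilon\,\mathbf B_0\,(s'_j,s'_{j'})^\dagger,$$

where $\mathbf B_0$ is invertible and has two nonzero entries in its first row. By Theorem 3, $s_k\overset{d}{=}\varepsilon s_k$ is Gaussian, a contradiction. Hence $|J_k|=1$, and Lemma 3 completes Case 2.

Matrix $\mathbf B$ is thus monomial, and we may absorb it into $\mathbf s'$. Applied to single coordinates and to pairs, Lemma 2 gives $\mathrm{Re}\,\phi_k=\mathrm{Re}\,\tilde\phi_k$ and

$$\mathrm{Im}\,\phi_k(t)\,\mathrm{Im}\,\phi_l(u)=\mathrm{Im}\,\tilde\phi_k(t)\,\mathrm{Im}\,\tilde\phi_l(u),\qquad k\ne l,$$

where $\tilde\phi_k$ is the characteristic function of $s'_k$. Each term in the expansion of $\mathrm{Re}\prod_k\phi_k(w_k)$ contains an even number of imaginary parts. Therefore $\varepsilon\mathbf s$ and $\varepsilon\mathbf s'$ have the same characteristic function. ∎

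### 3.5 Unknown Gains and Consistency

Theorem 4 shows that ICA remains identifiable when every observation is rescaled by a random gain of unknown distribution.

**Corollary 1.** *Let $\mathbf x=r\mathbf A\mathbf s$, where $\mathbf s$ is as in Theorem 4 and $r$ is a real random variable such that $\mathrm E\{|r|^p\mid\mathbf s\}$ is a finite positive constant. The distribution of $\mathbf x$ determines the columns of $\mathbf A$ up to order and scale.*

Indeed, the criterion of $\mathbf x$ is that of a constant multiple of $\mathbf A\mathbf s$. The gain may take either sign and may depend on the sources.

Next, let $p=1$, and let the columns of $\mathbf Z$ be $T$ independent realizations of $\mathbf z$. Fix $C,\gamma>0$. Let $\mathcal M$ be the class of models satisfying A1–A2 with $\|\mathbf A\|,\|\mathbf A^{-1}\|\le C$, $\mathrm E\{|s_k|\}=1$ and $\mathrm E\{|s_k|^{1+\gamma}\}\le C$.

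**Corollary 2.** *Suppose that the true model lies in $\mathcal M$ and has no Gaussian source. Let $\hat{\mathbf A}_T$ be the mixing matrix of a model in $\mathcal M$ whose criterion $\hat H$ minimizes*

$$\max_{\|\mathbf w\|_2=1}\big|\hat H(\mathbf w)-T^{-1}\|\mathbf w^\dagger\mathbf Z\|_1\big|$$

*to within $1/T$. Then, almost surely, $\mathbf A^{-1}\hat{\mathbf A}_T$ approaches the set of signed permutation matrices.*

*Proof.* By the law of large numbers and convexity, the sample criterion converges to $H$ uniformly on the sphere, and so does $\hat H$. By tightness and uniform integrability, every subsequence of fitted models has a further subsequence that converges to a model in $\mathcal M$ with criterion $H$. Theorem 4 applies to this limit, and the normalization fixes the scales. ∎

ICA can thus be performed consistently from the values of the L1-PCA objective alone.

## 4 Illustrative Examples

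### 4.1 Two or Three Sources

Let $p=1$, and let $s_1,s_2$ have the Laplacian density $e^{-|x|}/2$. Let $u_1,u_2$ be uniform on $[-1,1]$, and let $r_m$ be a gamma variable of shape $m$ and unit scale, all independent. The vector $\mathbf u=(u_1+u_2,\,u_1-u_2)^\dagger/2$ is uniform on the unit L1 ball. Comparing densities gives the standard representation $(s_1,s_2)^\dagger\overset{d}{=}r_3\mathbf u$. Hence

$$\mathrm E\{|w_1s_1+w_2s_2|\}=3\,\mathrm E\{|\mathbf w^\dagger\mathbf u|\}.$$

Two Laplacian sources therefore have the same criterion as two uniform sources mixed by a rotation of $\pi/4$. In particular, the population curves behind the two panels of [16, Fig. 1] differ only by a shift and a constant factor.

The ambiguity survives the addition of any third source $s_3$. Since $\mathrm E\{r_3F(r_3)\}=3\,\mathrm E\{F(r_4)\}$ for every $F\ge0$,

$$\mathrm E\{|w_1s_1+w_2s_2+w_3s_3|\}=3\,\mathrm E\{|(w_1,w_2)\mathbf u+w_3s_3/r_4|\}.$$

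The right-hand side is the criterion of a mixture of the independent sources $u_1,u_2,s_3/r_4$. Theorem 4 thus fails for $N=2$ and $N=3$.

### 4.2 The Other Assumptions

The following counterexamples work for every $N\ge2$. Sources that are not specified are symmetric and non-Gaussian.

*Even exponents.* If $p$ is even, take discrete sources whose first $p$ moments are those of the standard Gaussian, as given by Gauss–Hermite quadrature. Their criterion is rotation invariant.

*Nonzero means.* Let $s_1,s_2$ take the values $m\in4\mathbb Z+1$ with probabilities proportional to $e^{-m^2}$. Then $\varepsilon(s_1+s_2,\,s_1-s_2)/2$ takes the values $(u,v)$, with $u$ odd and $v$ even, with probabilities proportional to $e^{-2u^2-2v^2}$. Its entries are independent, so $\varepsilon\mathbf s$ follows an ICA model with a different mixing matrix.

*One Gaussian source.* Let $s_1$ have the standard Gaussian density $\varphi$. Let $s_2$ have density $\varphi\,(1+h)$, where $h\ne0$ is odd, $|h|\le1$ and $\int xh\varphi=0$. The distribution of $\varepsilon\mathbf s$ is then invariant under rotations of the first two coordinates.

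### 4.3 Invariant Pairs That Do Not Separate

If $s_1\overset{d}{=}s_2$, exchangeability gives an invariant pair proportional to $\mathbf e_1-\mathbf e_2$. Case C4 also occurs. Let the sources be centered gamma variables with unit scale and shapes $\kappa_k$, and take $\mathbf a\propto(1,\dots,1)^\dagger$ and $\mathbf b=(\kappa_1,\dots,\kappa_N)^\dagger$. Then (2) holds for $p=1$, because the sum of the uncentered variables is independent of their proportions [14].

## 5 Conclusion

With at least seven zero-mean non-Gaussian sources, the L1-PCA criterion determines the mixing matrix and the distribution of $\varepsilon\mathbf z$. It cannot determine more of the distribution than this. The link between L1-PCA and ICA therefore needs neither whitening nor conditions on the shape of the source densities. When L1-norm optimization fails to extract a source, the separating directions are still encoded in the criterion. The variance and the kurtosis do not have this property.

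The cases $4\le N\le6$ remain open for $p=1$. Further work should also seek convergence rates in Corollary 2, and algorithms that exploit the invariant hyperplanes of Section 3.2.

## Appendix A
## Proof of Lemmas 1 and 2

*Lemma 1.* The one-dimensional case is trivial. In dimension $n\ge2$, the Funk–Hecke formula shows that the kernel $\max(\mathbf w^\dagger\boldsymbol\theta,0)^\nu$ multiplies spherical harmonics of degree $m$ by

$$\frac{\pi^{n/2}\,\Gamma(\nu+1)}{2^\nu\,\Gamma\!\big(\frac{\nu-m+2}{2}\big)\,\Gamma\!\big(\frac{\nu+m+n}{2}\big)}.$$

This vanishes only if $m-\nu$ is a positive even integer. Take $\nu=p$ with $m$ even, or $\nu=q$ with $m$ odd. The hypothesis then implies that $\mu$ annihilates all harmonics of that parity. ∎

*Lemma 2.* By Lemma 1, the two vectors give the same expectation to every even Borel function that is homogeneous of degree $p$ and bounded on the sphere. Put

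$$m_l(\zeta)=\mathrm E\{\|\mathbf x_l\|^\zeta\}\big/\mathrm E\{\|\mathbf x'_l\|^\zeta\},\qquad0<\zeta\le p.$$

With three subvectors, products of powers of the norms give

$$m_l(p)=1,\qquad m_k(\zeta)\,m_l(p-\zeta)=1\ \ (k\ne l),\qquad m_1(\zeta)\,m_2(\zeta')\,m_3(p-\zeta-\zeta')=1.$$

The three functions thus coincide and satisfy $m(\zeta+\zeta')=m(\zeta)m(\zeta')$. Continuity and $m(p)=1$ force $m\equiv1$. Hence $m_2\equiv1$ under either hypothesis.

Now use the function $\|\mathbf x_1\|^\zeta\,1_D(\mathbf x_1)\,\|\mathbf x_2\|^{p-\zeta}$, where $D$ is a symmetric Borel cone. It gives

$$\mathrm E\{\|\mathbf x_1\|^\zeta1_D(\mathbf x_1)\}=\mathrm E\{\|\mathbf x'_1\|^\zeta1_D(\mathbf x'_1)\},\qquad 0<\zeta<p.$$

By uniqueness of the Mellin transform, the laws of $\varepsilon\mathbf x_1$ and $\varepsilon\mathbf x'_1$ agree off the origin, and hence everywhere. ∎

## Appendix B
## Proof of Theorem 2

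Fix an invariant pair. Let $S$ be the support of $\mathbf b$, and put $\xi=\mathbf a^\dagger\mathbf s$.

A *probe* is a nonzero vector $\mathbf w$ orthogonal to $\mathbf b$, and its output is $\eta=\mathbf w^\dagger\mathbf s$. A probe is *symmetric* if its output is. Probes are *disjoint* if their supports are. Every set of two indices contains the support of a probe. For $k,l\in S$, the *pair probe* is $\mathbf e_k/b_k-\mathbf e_l/b_l$. A *triple* is a set of three indices.

### B.1 Mellin Transforms

For each probe define

$$P^+(\zeta)=\mathrm E\{|\eta|^\zeta\},\quad P^-(\zeta)=\mathrm E\{\langle\eta\rangle^\zeta\},\quad Q^+(\zeta)=\mathrm E\{\xi|\eta|^\zeta\},\quad Q^-(\zeta)=\mathrm E\{\xi\langle\eta\rangle^\zeta\}.$$

The functions $P^\pm$ are bounded and continuous for $0\le\mathrm{Re}\,\zeta\le p$, and holomorphic inside this strip. The same holds for $Q^\pm$ with $q$ in place of $p$. By the F. and M. Riesz uniqueness theorem, $P^+$ is nonzero almost everywhere on each vertical line of its closed strip. So is $P^-$, unless the probe is symmetric, in which case $P^-\equiv0$.

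Take $n$ disjoint probes, with outputs $\boldsymbol\eta=(\eta_1,\dots,\eta_n)$. Apply Lemma 1 and (2) to the measure $D\mapsto\mathrm E\{\xi\|\boldsymbol\eta\|^q1_D(\boldsymbol\eta/\|\boldsymbol\eta\|)\}$. We obtain

$$\mathrm E\{\xi\,G(\boldsymbol\eta)\}=0\tag{3}$$

for every odd Borel function $G$ that is homogeneous of degree $q$ and bounded on the sphere. Split $\xi$ according to the supports of the probes, and use independence and the zero means. The choice $G=\langle\eta_1\rangle^{q-\mathrm i\tau}|\eta_2|^{\mathrm i\tau}$ gives

$$Q_1^-(q-\mathrm i\tau)\,P_2^+(\mathrm i\tau)+P_1^-(q-\mathrm i\tau)\,Q_2^+(\mathrm i\tau)=0.\tag{4}$$

With three probes and respective arguments $q-\mathrm i(\tau+\tau')$, $\mathrm i\tau$ and $\mathrm i\tau'$, we get

$$Q_1^-P_2^+P_3^++P_1^-\,(Q_2^+P_3^++P_2^+Q_3^+)=0.\tag{5}$$

For real $\beta$, say that a probe satisfies

- $\mathrm{odd}(\beta)$ if $Q^-(\zeta)=\beta(\zeta-q)P^-(\zeta)$ on the line $\mathrm{Re}\,\zeta=q$;
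- $\mathrm{even}(\beta)$ if $Q^+(\zeta)=\beta\zeta P^+(\zeta)$ on the line $\mathrm{Re}\,\zeta=0$.

The following rules hold.

- R1) If a probe satisfies $\mathrm{even}(\beta)$, every probe disjoint from it satisfies $\mathrm{odd}(\beta)$.
- R2) If an asymmetric probe satisfies $\mathrm{odd}(\beta)$, every probe disjoint from it satisfies $\mathrm{even}(\beta)$.
- R3) A probe supported in a triple satisfies $\mathrm{odd}(\beta)$ for some $\beta$. If it is symmetric, it satisfies $\mathrm{odd}(0)$.

Rules R1, R2 and the symmetric case of R3 follow from (4).

For an asymmetric probe in R3, choose two further probes so that all three are disjoint. This is possible because $N\ge7$. By (4), the two new probes have the same ratio $\rho(\tau)=Q^+(\mathrm i\tau)/P^+(\mathrm i\tau)$ almost everywhere. By (4) and (5), $\rho(\tau+\tau')=\rho(\tau)+\rho(\tau')$ for almost all $(\tau,\tau')$.

The function $\rho$ is continuous on an open set of full measure containing zero. Hence $\rho(\tau)=c\tau$ near zero. The difference $\rho(\tau)-c\tau$ is then invariant almost everywhere under all small translations, so it vanishes almost everywhere. Since $\rho(-\tau)=\overline{\rho(\tau)}$, we have $c=\mathrm i\beta$ with $\beta$ real. The new probes satisfy $\mathrm{even}(\beta)$, and R1 proves R3.

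### B.2 Characteristic Functions

Let $F$ be smooth and bounded, with bounded derivative and $F(0)=0$. Properties $\mathrm{odd}(\beta)$ and $\mathrm{even}(\beta)$ imply, respectively,

$$\mathrm E\{\xi F(\eta)\}=\beta\,\mathrm E\{\eta F'(\eta)-qF(\eta)\}\qquad(F\text{ odd}),\tag{6}$$

$$\mathrm E\{\xi F(\eta)\}=\beta\,\mathrm E\{\eta F'(\eta)\}\qquad(F\text{ even}).\tag{7}$$

For $F$ compactly supported away from zero, this is Mellin inversion. The general case follows by dominated convergence, using even cutoffs $\chi$ with $x\chi'(x)$ uniformly bounded.

Let $\psi_k=\log\phi_k$ near zero, so that $\psi'_k(0)=0$, and take $F=\sin$ and $F=\cos-1$. A small probe that satisfies both properties, with $\beta q=0$, obeys

$$\sum_k(a_k-\mathrm i\beta w_k)\,\psi'_k(w_k)=0.\tag{8}$$

A small probe that satisfies $\mathrm{odd}(0)$, and for which $\mathrm E\{e^{\mathrm i\eta}\}$ is real, obeys

$$\sum_ka_k\,\mathrm{Re}\,\psi'_k(w_k)=0.\tag{9}$$

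If (8) or (9) holds for all small probes in a triple $I\subseteq S$, it is a Cauchy–Pexider equation. There is then a constant $\gamma$ such that, for $k\in I$ and small $t$,

$$(a_k-\mathrm i\beta t)\,\psi'_k(t)=\gamma b_kt\qquad\text{or}\qquad a_k\,\mathrm{Re}\,\psi'_k(t)=\gamma b_kt,\tag{10}$$

respectively. If $\mathrm{Re}\,\psi_k$ is quadratic near zero, then $s_k$ is Gaussian by Cramér's theorem.

We also need the following fact about pair probes:

$$\mathrm E\{\xi\arctan(s_k/b_k-s_l/b_l)\}=0\ \Longrightarrow\ a_k,a_l\text{ are both zero or both nonzero}.\tag{11}$$

It holds because, by strict monotonicity, the arctangent has positive covariance with $s_k/b_k$ and negative covariance with $s_l/b_l$.

### B.3 The Case $|S|<N$

For $k\notin S$, the vector $\mathbf e_k$ is a probe. By R3 and (6),

$$a_k\,\mathrm E\{s_k\sin ts_k\}=\beta\,\mathrm E\{ts_k\cos ts_k-q\sin ts_k\}=o(t).$$

Integration gives $a_k\,\mathrm E\{1-\cos ts_k\}=o(t^2)$, so $a_k=0$ by Fatou's lemma. Thus $\mathbf e_k$ satisfies $\mathrm{odd}(0)$ and $\mathrm{even}(0)$. By R1, every probe supported in $S$ satisfies $\mathrm{odd}(0)$. By (6), (11) and $\mathbf a^\dagger\mathbf b=1$, the support of $\mathbf a$ is exactly $S$.

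Suppose that $|S|\ge3$. Since no three sources are Gaussian, (10) shows that each triple $I\subseteq S$ has two properties:

1. It supports arbitrarily small probes for which $\mathrm E\{e^{\mathrm i\eta}\}$ is not real. In particular, it supports an asymmetric probe.
2. It supports a probe that does not satisfy $\mathrm{even}(0)$.

By property 2 and R2, an asymmetric probe satisfying $\mathrm{odd}(0)$ must meet every triple in $S$. Hence all sources outside $S$ are symmetric. By property 1, $S$ cannot contain two disjoint triples, so $|S|\le5$.

If $|S|=5$, all pair probes must be symmetric. The function $\theta(t)=\mathrm{Im}\,\psi_k(t/b_k)$ is then the same for all $k\in S$ near zero. By property 1, it does not vanish identically on any neighborhood of zero. All five sources are therefore asymmetric, which is C3. A second such vector, not proportional to $\mathbf b$, would give $\theta(\lambda t)=\theta(t)$ near zero for some $\lambda\in[-1,1)$. As $\theta$ is odd and continuous, it would vanish near zero, a contradiction.

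### B.4 The Case $|S|=N$

First suppose that all probes in some triple $I$ are symmetric. By R3, the second equation in (10) holds on $I$. The three sources are not all Gaussian, so $\gamma=0$, and hence $\mathbf a$ vanishes on $I$. The probes in $I$ then satisfy $\mathrm{even}(0)$. By R1, every pair probe with exactly one index in $I$ satisfies $\mathrm{odd}(0)$. Now (11) gives $\mathbf a=\mathbf 0$, a contradiction.

Every triple $I$ thus supports an asymmetric probe, which satisfies $\mathrm{odd}(\beta_I)$ for some $\beta_I$. By R2, the pair probes outside $I$ satisfy $\mathrm{even}(\beta_I)$. Any two pairs avoid a common triple, and a probe satisfies $\mathrm{even}(\beta)$ for at most one $\beta$. So $\beta_I=\beta$ does not depend on $I$. By R1 and R2, every probe in a triple satisfies both $\mathrm{odd}(\beta)$ and $\mathrm{even}(\beta)$.

If $q>0$, then $N\ge9$ and there are three disjoint asymmetric probes of this kind. Property $\mathrm{odd}(\beta)$ extends analytically to $0<\mathrm{Re}\,\zeta<q$. Use $G=\prod_{l=1}^3\langle\eta_l\rangle^{\zeta_l}$ in (3), with $\zeta_l>0$ and $\sum_l\zeta_l=q$. This gives $-2\beta q\prod_lP_l^-(\zeta_l)=0$, so $\beta=0$.

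Hence $\beta q=0$ in all cases. The first equation in (10) holds for every $k$, with a common $\gamma$ because triples overlap. We have $\gamma\ne0$, since otherwise a source with $a_k\ne0$ would be constant. Dividing by $t$ and using $\psi'_k(0)=0$ then shows that every $a_k$ is nonzero. If $\beta=0$, all sources are Gaussian. So $\beta\ne0$, $p=1$, and

$$\psi'_k(t)=-\frac{\kappa_k\lambda_k^2\,t}{1-\mathrm i\lambda_kt},\qquad\lambda_k=\frac{\beta}{a_k},\qquad\kappa_k\lambda_k^2=-\frac{\gamma b_k}{a_k}.$$

Here $\kappa_k\lambda_k^2=-\psi_k''(0)$ is the variance of $s_k$, so $\kappa_k>0$. Near zero, $\phi_k$ is thus the characteristic function of $\lambda_k$ times a centered gamma variable of shape $\kappa_k$. That function is analytic, so the two distributions coincide. Finally, $b_k=-(\beta/\gamma)\kappa_k\lambda_k$, so the sources determine $\mathbf b$ up to scale. ∎

## Appendix C
## Proof of Theorem 3

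*Moments.* Use the notation of Lemma 3. For $\mathbf w$ orthogonal to $\mathbf b_j$, we have $\mathrm E\{(\mathbf a_j^\dagger\mathbf s)\arctan(\mathbf w^\dagger\mathbf s)\}=0$, because the expectation of an even function can be computed with $\mathbf B\mathbf s'$ in place of $\mathbf s$. Taking $\mathbf w=\mathbf e_k$ outside the support of $\mathbf b_j$, and using (11) inside it, we see that $\mathbf a_j$ and $\mathbf b_j$ have the same support. By Lemma 3, every row and column of $\mathbf B$ has at least two nonzero entries.

Each $s_k$ therefore appears in two of the forms $\mathbf a_j^\dagger\mathbf s$. The moduli of these forms are independent, being distributed as the $|s'_j|$. Choose $M$ such that all sources are bounded by $M$ with probability at least $1/2$. If $|s_k|>t$ with $t$ large, and the other sources are bounded by $M$, both forms exceed a fixed multiple of $t$ in modulus. Thus $U(t)=2n^2\max_kP(|s_k|>t)$ satisfies

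$$U(t)\le U(ct)^2$$

for some $c\in(0,1)$ and all large $t$. Iterating from a large $t_0$ with $U(t_0)\le1/2$ gives $U(t_0c^{-m})\le2^{-2^m}$. All moments of $\mathbf s$ and $\mathbf s'$ are therefore finite. Scale the sources of both models to unit variance, so that $\mathbf B$ is orthogonal.

*The first nonzero term.* As formal power series, write

$$e^{-t^2/2}\,\mathrm E\{e^{ts_k}\}=e^{e_k(t)}\,(1+o_k(t)),$$

with $e_k$ even of order at least four, and $o_k$ odd of order $m_k\ge3$ (possibly infinite). Then

$$L(\mathbf x):=\log\mathrm E\{\cosh\mathbf x^\dagger\mathbf s\}-\tfrac12\|\mathbf x\|^2=\sum_ke_k(x_k)+\log\Big(1+\sum_{k<l}o_k(x_k)\,o_l(x_l)+\cdots\Big),\tag{12}$$

where the dots stand for products of four or more factors $o_k$. By hypothesis, $L$ has the same form in the coordinates $\mathbf y=\mathbf B^\dagger\mathbf x$.

If $L=0$, then $\varepsilon\mathbf s$ has standard Gaussian moments, so it is standard Gaussian. Its entries are then independent, which means that $\mathrm{Im}\,\phi_k(t)\,\mathrm{Im}\,\phi_l(u)=0$ for $k\ne l$. At most one source is asymmetric, and the others are Gaussian, as claimed.

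Suppose that $L\ne0$, and let $F$ be its homogeneous part of lowest degree $d$. By (12), $F$ is a combination of pure powers $x_k^d$ and of monomials $x_k^{m_k}x_l^{m_l}$ with $m_k+m_l=d$. The same is true in the coordinates $\mathbf y$, with orders $m'_j$. In particular, $y_j^2$ divides $\partial F/\partial y_j$.

If $F=\sum_k\alpha_kx_k^d$, differentiating once more in $x_k$ shows that $y_j$ divides $\alpha_kB_{kj}x_k^{d-2}$. As $y_j$ is not proportional to $x_k$, this forces $F=0$. So $F$ contains a monomial $x_k^{m_k}x_l^{m_l}$.

*Reduction to two sources.* Choose columns $j,j'$ whose minor in rows $k,l$ of $\mathbf B$ is nonzero. On functions of $(x_k,x_l)$, the operator $\partial_{y_j}\partial_{y_{j'}}$ acts as $c_0\partial_{x_k}^2+c_1\partial_{x_k}\partial_{x_l}+c_2\partial_{x_l}^2$, with $c_1^2>4c_0c_2$. Hence $\partial_{x_k}\partial_{x_l}\partial_{y_j}\partial_{y_{j'}}F$ is a nonzero multiple of $x_k^{m_k-3}x_l^{m_l-3}R$, where

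$$R=c_0(m_k-1)(m_k-2)\,x_l^2+c_1(m_k-1)(m_l-1)\,x_kx_l+c_2(m_l-1)(m_l-2)\,x_k^2 .$$

This quadratic form has positive discriminant, so it has two distinct linear factors. Computed in the other coordinates, the same derivative is a multiple of $y_j^{m'_j-3}y_{j'}^{m'_{j'}-3}R'$, where $R'(y_j,y_{j'})$ also has two distinct linear factors.

By unique factorization, the forms $x_k,x_l$ and $y_j,y_{j'}$ span the same plane. Since $\mathbf B$ is orthogonal with a single block, $n=2$. The four coordinate forms are pairwise nonproportional, $R$ and $R'$ are square-free, and all four orders are odd. It follows that all four orders equal three, and $d=6$.

After sign changes, the two coordinate systems are $(x,y)$ and $(u,v)=(cx+sy,\,sx-cy)$, with $c,s>0$ and $c^2+s^2=1$. Then

$$R(x,y)\propto cs\,(y^2-x^2)+2(s^2-c^2)\,xy,$$

and $R'$ is the same expression in $(u,v)$. So $R$ is an eigenvector of the involution $(x,y)\mapsto(u,v)$. Among trace-free quadratic forms, the eigenvectors are $c(x^2-y^2)+2sxy$ and $s(x^2-y^2)-2cxy$. Hence $c^2=2s^2$ or $s^2=2c^2$.

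Exchanging $u$ and $v$ and adjusting signs if necessary, assume the latter. After dividing $y$ and $v$ by $\sqrt2$, the relation becomes

$$u=(x+2y)/\sqrt3,\qquad v=(x-y)/\sqrt3.\tag{13}$$

Call a complex formal series $L(x,y)$ *admissible* if it has no terms of degree below six, has the form

$$e_1(x)+e_2(y)+\log\big(1+o_1(x)\,o_2(y)\big)\tag{14}$$

with $e_1,e_2$ even and $o_1,o_2$ odd of order exactly three, and also has this form in the coordinates (13).

**Lemma 4.** *If $L$ is admissible and has real coefficients, then $\exp L(t,0)$ or $\exp L(0,t)$ is the Taylor series of an entire function with a real zero.*

Our series (12) is admissible. By Lemma 4, for one of the two sources, the series $\sum_m\mathrm E\{s_k^{2m}\}\,t^{2m}/(2m)!$ converges everywhere and has a real zero. But it is at least one on the real line. This contradiction shows that $L=0$. ∎

## Appendix D
## Proof of Lemma 4

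We show that admissible series are essentially unique, and then construct one. Let $L_d$ be the homogeneous part of $L$ of degree $d$, and let $\omega=e^{2\pi\mathrm i/3}$. The quarter turn $\mathsf J(x,y)=(\sqrt2y,\,-x/\sqrt2)$ exchanges the axes in both coordinate systems.

### D.1 A Linear Problem

For even $d\ge8$, let $\mathcal U_d$ be the span of $x^d$, $x^{d-3}y^3$, $x^3y^{d-3}$ and $y^d$. Let $\mathcal U'_d$ be its analogue in $(u,v)$. We claim that

$$\mathcal U_d\cap\mathcal U'_d=\{0\}\qquad\text{for }d\ne12.\tag{15}$$

The map $\mathsf J$ acts on this intersection as an involution. It is therefore enough to consider its eigenvectors, which have the form

$$F=c_1(x^d+\lambda y^d)+c_2(8x^{d-3}y^3-\lambda x^3y^{d-3}),\qquad\lambda=\pm2^{d/2}.$$

Since $F\in\mathcal U'_d$, the first two derivatives of $F(1+2h,\,1-h)$ vanish at $h=0$. These equations for $(c_1,c_2)$ have the matrix

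$$\begin{bmatrix}d(2-\lambda)&8(2d-9)+\lambda(d-9)\\ d(d-1)(4+\lambda)&8(4d^2-40d+90)-\lambda(d^2-19d+72)\end{bmatrix},$$

whose determinant is

$$-9d\,\big[(d-7)\lambda^2+6(d-3)(d-6)\lambda+32(d-4)\big].$$

The bracket equals $384\pm960$ for $d=8$ and $3264\pm5376$ for $d=10$. It is positive for $d\ge14$, because $(d-7)2^{d/2}>6(d-3)(d-6)$. This proves (15).

In (14), the coefficient of $y^3$ is a multiple of $o_1(x)$, and that of $x^3$ is a multiple of $o_2(y)$. The terms of $L$ of degree below $d$ thus determine those of $o_1,o_2$ of degree below $d-3$, up to a factor that cancels in their product. They therefore determine $L_d$ modulo $\mathcal U_d$, and likewise modulo $\mathcal U'_d$. By (15), *an admissible series is determined by its terms of degree at most twelve*.

The same argument, applied successively, gives $L_8=L_{10}=L_{14}=L_{16}=0$. It also shows that $L_6$, $L_{12}$ and $L_{18}$ are polynomials in $(x^3,y^3)$, and in $(u^3,v^3)$.

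### D.2 Degrees Six, Twelve and Eighteen

These three polynomials are invariant under the group $\mathcal G$ generated by four complex reflections. Each reflection multiplies one of $x,y,u,v$ by $\omega$ and fixes the other coordinate of its system. With $X=x^3$ and $Y=y^3$, consider the classical tetrahedral forms

$$f=X^2-20XY-8Y^2,\qquad g=Y(X-Y)^3.$$

Substitution gives $f(u,v)=-f(x,y)$ and $g(u,v)=g(x,y)$, so both are $\mathcal G$-invariant. Their only common zero is the origin, so they are algebraically independent and $\mathcal G$ is finite.

By the Shephard–Todd theorem [19], the invariants of $\mathcal G$ form a polynomial algebra whose degrees $d_1\le d_2$ satisfy the following relation: $d_1+d_2-2$ is the number of reflections in $\mathcal G$. The eight lines $x=0$, $y=0$, $x=\omega^my$ and $x=-2\omega^my$ carry at least sixteen reflections. On the other hand, $d_1\le6$ and $d_2\le12$. Hence $f$ and $g$ generate the invariants.

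After multiplying both variables by a complex constant, we may write

$$L_6=f,\qquad L_{12}=Af^2+Bg,\qquad L_{18}=Cf^3+Dfg,$$

$$o_1o_2=-20XY\,(1+\alpha X^2+\cdots)(1+\beta Y^2+\cdots).$$

The coefficients of $X^3Y$, $X^2Y^2$ and $XY^3$ in (14) give

$$-40A+B=-20\alpha,\qquad384A-3B=-200,\qquad320A+3B=-20\beta.$$

Thus $\alpha$ determines $L_{12}$, and $\beta-8\alpha=50/3$. The coefficients of $X^4Y^2$, $X^2Y^4$ and $X^3Y^3$ give

$$1176C-23D=-400\alpha,\qquad-9408C-37D=-400\beta,$$

$$55\,(D-128C)=-20\alpha\beta-8000/3.$$

The first two of these yield $D-128C=-20000/441$, and the third then yields $\alpha\beta=-3800/441$. Therefore

$$(\alpha,\beta)=\big(-\tfrac{20}{21},\tfrac{190}{21}\big)\qquad\text{or}\qquad(\alpha,\beta)=\big(-\tfrac{95}{84},\tfrac{160}{21}\big).$$

The substitution $\mathrm i\mathsf J$ preserves admissibility and $f$. It sends $(\alpha,\beta)$ to $(-\beta/8,-8\alpha)$, so it exchanges these two solutions. Hence *any two admissible series differ by a complex scaling of the variables, possibly combined with $\mathsf J$*.

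### D.3 An Elliptic Solution

Let $\sigma$ and $\wp$ be the Weierstrass functions of the lattice $\Lambda=\mathbb Z+\omega\mathbb Z$. We use three standard facts [20, Chapter 20].

1. For each sixth root of unity $\nu$, we have $\sigma(\nu x)=\nu\sigma(x)$ and $\wp(\nu x)=\nu^{-2}\wp(x)$.
2. If $x_1+x_2+x_3=0$, then $\prod_{m=1}^3\sigma(x-x_m)/\sigma(x)^3$ is a linear combination of $1$, $\wp(x)$ and $\wp'(x)$.
3. The even entire function $W=-\sigma^3\wp'/2$ vanishes on $\frac12\Lambda\setminus\Lambda$. Its expansion is $W(x)=1-\frac3{40}g_3x^6+\cdots$, where the lattice invariant $g_3$ is real and nonzero.

Consider the linear forms $\ell_0=\mathrm i\sqrt3\,y$ and $\ell_m=x-\omega^my$, $m=1,2,3$. Let $\mathcal G'$ be the finite group of all linear maps that permute them up to sixth roots of unity. By direct substitution, $\mathcal G'$ contains the maps sending $(x,y)$ to $(-x,-y)$, $(\omega x,y)$, $(x,\omega y)$ and $(u/\mathrm i,\,v/\mathrm i)$.

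Any two of the four forms are independent. We can therefore choose $\delta_0,\dots,\delta_3\notin\Lambda$ with $\sum_m\bar\delta_m\ell_m=0$. Average the function

$$\prod_{m=0}^3\sigma\big(\ell_m(x,y)+\delta_m\big)$$

over $\mathcal G'$, and normalize the result $\Theta$ so that $\Theta(0,0)=1$.

By fact 1, each term of the average is a constant times a product of the same kind, whose shifts satisfy the same linear relation. Evaluating that relation at $(1,0)$ shows that the shifts with $m=1,2,3$ sum to zero. By fact 2, $\Theta(x,y)/\sigma(x)^3$ is a combination of $1$, $\wp(x)$ and $\wp'(x)$ for each $y$. Invariance under $x\mapsto\omega x$ removes $\wp$, so

$$\Theta(x,y)=W(x)\,V_0(y)+\sigma(x)^3\,V_1(y).$$

The function $\Theta$ is even and invariant under $y\mapsto\omega y$. Hence $V_0$ is even, $V_1$ is odd, and both are series in $y^3$. It follows that $\log\Theta$ has the form (14), with no terms below degree six. It has this form in $(u,v)$ too, because $\Theta(x,y)=\Theta(u/\mathrm i,v/\mathrm i)$. Its part of degree six is $\mathcal G$-invariant and, by fact 3, is a nonzero multiple of $f$. The odd factors thus have order exactly three, and $\log\Theta$ is admissible.

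Now let $L$ be admissible with real coefficients. By Section D.2 and $\Theta(x,0)=W(x)$, one of $\exp L(t,0)$ and $\exp L(0,t)$ equals $W(\kappa t)$ for some complex $\kappa\ne0$. Its coefficient of $t^6$ is real, so the argument of $\kappa$ is a multiple of $\pi/6$. The line $\kappa\mathbb R$ then contains $\nu/2$ or $\mathrm i\sqrt3\,\nu/2$ for some sixth root of unity $\nu$. Both points lie in $\frac12\Lambda\setminus\Lambda$, so $W(\kappa t)$ has a real zero. ∎
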